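# Uniform recovery of the efficient price under limit order microstructure noise: Exact constants and adaptive confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the path of a semimartingale log-price can be recovered from $n$ quotes with one-sided noise of tail parameter $\alpha\in(0,2)$. The smallest uniform error is an explicit constant times $(\log^2 n/n)^{1/(\alpha+2)}$. A single confidence band attains the optimal constants for both maximal and typical width, and rejecting when it is empty gives a jump test with the optimal detection constant. The band requires no knowledge of the tail parameter, the noise law or the volatility. The lower bounds hold even if all three are known. Combining ask and bid quotes improves only the constant for uniform recovery, but it improves the rate for typical width and for jump detection.

*Keywords:* Confidence band; High-frequency data; Jump detection; One-sided noise; Sharp asymptotics

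## 1. Introduction

Bibinger, Jirak and Reiß (2016) describe ask quotes as observations above a latent efficient log-price,
$$Y_i=X_{i/n}+\epsilon_i,\qquad i=0,\dots,n,\qquad \epsilon_i\overset{iid}{\sim}F,\quad \epsilon_i\ge0, \tag{1}$$
where $X$ is a semimartingale with volatility $\sigma$. We consider noise distributions with
$$F(x)=\eta x^\alpha\big(1+O(x^\rho)\big),\qquad x\downarrow0. \tag{2}$$
For $\alpha=1$, those authors found the optimal rate $n^{-1/3}$ for integrated volatility. In the same case, Bibinger (2024) treats spot volatility, and Bibinger, Hautsch and Ristig (2024) detect jumps of order $n^{-\beta}$, $\beta<1/3$. Bibinger, Grüber and Jirak (2026) estimate $\alpha$ under Gamma noise and find that it varies across stocks and mostly lies below one. They leave open what this implies for inference on the efficient price and its jumps, and how to adapt to an unknown $\alpha$.

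This paper answers both questions with exact constants. Set
$$b_t=\Big(\frac{\sigma_t^2\log^2n}{\eta n}\Big)^{1/(\alpha+2)},\qquad H(s)=s\,\frac{\Gamma(2-\alpha)\,\Gamma(\alpha+s(1-\alpha))}{\Gamma(1+s(1-\alpha))},$$
$$c_\alpha=\max_{0\le s\le1}s(1-s)H(s),\qquad \kappa_\alpha=\Gamma(\alpha)\Gamma(2-\alpha).$$
Theorems 1–3 establish the following sharp thresholds, in units of $b_t$.

| Quantity | Optimal constant | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| Maximal width of a simultaneous band | $w_{\max}=(8c_\alpha)^{-1/(\alpha+2)}$ | 0.89 | $(27/32)^{1/3}$ |
| Uniform error of an estimator of $X$ | $w_{\max}/2$ | 0.45 | $(27/256)^{1/3}$ |
| Width of such a band at a typical time | $w_{\rm typ}=(8\kappa_\alpha)^{-1/(\alpha+2)}$ | 0.36 | $1/2$ |
| Detectable jump at an unknown time | $w_{\rm jump}=(2\kappa_\alpha)^{-1/(\alpha+2)}$ | 0.63 | $2^{-1/3}$ |

One data-driven procedure attains all four. Theorem 4 treats ask and bid quotes together.

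The closest results on recovery concern deterministic Hölder boundaries. Jirak, Meister and Reiß (2014) obtain adaptive pointwise and $L^q$ rates for $q<\infty$, and Drees, Neumeyer and Selk (2019) obtain uniform rates. Combined with the Brownian modulus of continuity, these suggest the order $b_t$, but they give neither constants nor lower bounds for a random boundary. Exact uniform constants in Gaussian regression are due to Korostelev (1993) and Donoho (1994). We share with them the reduction to an extremal problem, and with Dümbgen (2003) the construction of bands by inverting local tests. Here, however, the price and the noise have large deviations on the same scale, and the constants come from their joint cost.

## 2. Model and Information Constants

Our upper bounds hold under the following assumption.

**Assumption 1.** $X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s$, where $a$ is progressive and locally bounded, and $\sigma$ is adapted and strictly positive, with Hölder continuous paths of some fixed positive order. The noise is independent of these processes and satisfies (2) for some $\alpha\in(0,2)$ and $\eta,\rho>0$.

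This allows leverage and rough volatility. The noise need not have a density or moments. For the lower bounds we use a submodel that contains Gamma noise of every shape $\alpha\in(0,2)$.

**Assumption 2.** In addition, $X_0=0$, $a=0$, $\sigma$ is deterministic, and the noise has density $f(x)=\alpha\eta x^{\alpha-1}e^{-v(x)}$ on $(0,\infty)$, with $v$ Lipschitz and $v(0)=0$.

Fix a compact interval $\mathcal T\subset(0,1)$ of positive length. A *band* is a family $(B_t)_{t\in\mathcal T}$ of closed, possibly empty intervals, jointly measurable in $t$ and the data. It *covers* if $X_t\in B_t$ for all $t\in\mathcal T$.

Write $L=\log n$, $\gamma=2/(\alpha+2)$ and $h_t=b_t^2/(\sigma_t^2L)$. Then
$$\frac{b_t^2}{\sigma_t^2h_t}=n\eta h_tb_t^\alpha=L,\qquad h_t=n^{-\gamma+o(1)}. \tag{3}$$
The letters $c,C$ denote positive constants that may change. By localization we assume in the proofs that $|a|$, $\sigma$, $1/\sigma$ and the Hölder constant of $\sigma$ are bounded. A time change and Lévy's modulus of continuity show that, with probability tending to one,
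$$|X_s-X_t|\le\tfrac32\sigma_t\sqrt{(|s-t|+1/n)L}\quad\text{whenever }|s-t|\le n^{-1/4}. \tag{4}$$

For $u,v\ge0$ and $s\in(0,1)$, let
$$d(u,v)=u\log(u/v)-u+v,\qquad g_s(u,v)=su+(1-s)v-u^sv^{1-s},$$
with $d(0,v)=v$ and $d(u,0)=\infty$ for $u>0$. Both functions are non-negative, lower semicontinuous and homogeneous of degree one. Put $p(y)=\alpha y^{\alpha-1}\mathbf 1_{\{y>0\}}$.

The first lemma gives the cost of shifting the noise. Limits of this kind are known, see Hayashi (2010); we include the computation.

**Lemma 1.** *(i) For $\psi>0$,*
$$\int g_s\big(p(y),p(y-\psi)\big)dy=H(s)\psi^\alpha,\qquad \int d\big(p(y-\psi),p(y)\big)dy=\kappa_\alpha\psi^\alpha .$$
*(ii) Under Assumption 2, with $f_u=f(\cdot-u)$ and $u\downarrow0$,*
$$1-\int f^sf_u^{1-s}\sim\eta H(s)u^\alpha,\qquad \int f_u\log\frac{f_u}f\sim\eta\kappa_\alpha u^\alpha,\qquad \int f_u\log^2\frac{f_u}f=O(u^\alpha).$$

*Proof.* (i) By scaling take $\psi=1$, and put $\mu=s(\alpha-1)$. The first integral over $(0,R+1)$ equals
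$$s(R+1)^\alpha+(1-s)R^\alpha-\int_0^R\alpha x^{\alpha-1}(1+1/x)^\mu dx .$$
Two integrations by parts turn the last integral into
$$R^\alpha(1+1/R)^\mu+sR^{\alpha-1}(1+1/R)^{\mu-1}-s(1-\mu)\int_0^Rx^{\alpha-\mu-1}(1+x)^{\mu-2}dx .$$
Since $\mu+s=s\alpha$, the terms of orders $R^\alpha$ and $R^{\alpha-1}$ cancel. The limit is the beta integral $s(1-\mu)\mathrm B(\alpha-\mu,2-\alpha)=H(s)$.

For $u>0$, concavity in $s$ gives $g_s(u,v)/s\uparrow d(v,u)$ as $s\downarrow0$. The second integral therefore equals $\lim_{s\downarrow 0} H(s)/s=\kappa_\alpha$.

(ii) The three integrands can be taken as $g_s(f,f_u)$, $d(f_u,f)$ and $f_u\log^2(f_u/f)$. For $x>Ru$ with $R\ge2$, we have $|\log(f_u/f)(x)|\le C(u/x+u)$. Each integrand is then at most $Cf(x)(u/x+u)^2$, so this range contributes at most $C(R^{\alpha-2}u^\alpha+u^2)$. For $x\le Ru$, substitute $x=uy$ and use dominated convergence. Finally let $R\to\infty$. ∎

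The second lemma solves the extremal problem, using the device of Modica and Mortola (1977). Define $S(B,w)=\gamma(2Bw^{\alpha+2})^{1/2}$. Our constants are characterized by
$$2S(c_\alpha,w_{\max})=2S(\kappa_\alpha,w_{\rm typ})=S(\kappa_\alpha,w_{\rm jump})=\gamma. \tag{5}$$

**Lemma 2.** *Let $A,B,w>0$.*

*(i) For a suitable $T>0$, the spike $\psi(u)=w(1-|u|/T)_+^{2/(2-\alpha)}$ satisfies*
$$\frac A2\int_{\mathbb R}\dot\psi^2=B\int_{\mathbb R}\psi^\alpha=S(AB,w).$$

*(ii) Let $\tau\to0$, $M\tau\to\infty$ and $e\to0$. Uniformly over $\psi_0=w$, $\psi_l\in[0,w]$ and $V_l\ge(B\psi_l^\alpha-e)_+$,*
$$\sum_{l=1}^M\Big(\frac{A(\psi_l-\psi_{l-1})^2}{2\tau}+\tau V_l\Big)\ge S(AB,w)-o(1).$$

*Proof.* (i) Since $\dot\psi^2$ is proportional to $\psi^\alpha$, we can choose $T$ with $A\dot\psi^2/2=B\psi^\alpha$. Both sides then equal $\sqrt{AB/2}\,\psi^{\alpha/2}|\dot\psi|$, whose integral is $S(AB,w)$.

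(ii) We may assume that the sums stay bounded. Then $\max_l|\psi_l-\psi_{l-1}|\to0$. Fix $\varepsilon\in(0,w)$. As $M\tau\to\infty$, there is a first index $l^*$ with $\psi_{l^*}<\varepsilon$. Uniformly in $l\le l^*$, we have $\psi_l/\psi_{l-1}\to1$ and $V_l\ge(1-o(1))B\psi_l^\alpha$. By the inequality of arithmetic and geometric means, the sum is at least
$$(1-o(1))\sqrt{2AB}\sum_{l\le l^*}\psi_l^{\alpha/2}|\psi_l-\psi_{l-1}|\ge(1-o(1))\sqrt{2AB}\int_\varepsilon^wz^{\alpha/2}dz .$$
Let $\varepsilon\downarrow0$. ∎

## 3. Parameter Estimation

Adaptation requires only crude pilot estimators.

For the noise, split the sample into disjoint pairs of adjacent blocks, with $\nu$ quotes per block. For each pair, take the absolute difference of the two block minima and truncate it at 1. Let $G(\nu)$ be the average of these values. With $\nu=\lceil e^{\sqrt L}\rceil$ and $g(\alpha)=2\Gamma(1+1/\alpha)(1-2^{-1/\alpha})$, set
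$$\hat\alpha=\frac{\log2}{\log(G(\nu)/G(2\nu))},\qquad \hat\eta=\frac1\nu\Big(\frac{g(\hat\alpha)}{G(\nu)}\Big)^{\hat\alpha}.$$

For the volatility, let $\tilde X_t=\min\{Y_i:|i/n-t|\le n^{-1/2}\}$, $u=n^{-1/4}$ and $R=\lceil n^{1/8}\rceil$. Take the first $R$ squared returns $(\tilde X_{(j+1)u}-\tilde X_{ju})^2$ with $ju\ge t$ and delete the two largest. Define $\hat\sigma_t^2$ as the sum of the others divided by $Ru$.

Any estimate that is undefined or not positive is set to 1.

**Lemma 3.** *Under Assumption 1, for every $t^*<1$, with probability tending to one,*
$$|\hat\alpha-\alpha|+|\hat\eta-\eta|+\sup_{t\le t^*}|\hat\sigma_t-\sigma_t|\le L^{-2}.$$
*This remains true if one jump of arbitrary time and size is added to $X$.*

*Proof.* Suppose first that $X$ is constant. Truncating the two minima at 1, instead of their difference, changes the expectation by at most $2(1-F(1))^\nu$. Hence
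$$\mathbb E\,G(\nu)=2\int_0^1\big((1-F)^\nu-(1-F)^{2\nu}\big)dx+O(e^{-c\nu})=g(\alpha)(\nu\eta)^{-1/\alpha}\big(1+O(\nu^{-c})\big).$$
Here we used (2) on $\{\nu\eta x^\alpha\le\log^2\nu\}$ and monotonicity of $F$ elsewhere.

The sampling error is $O_{\mathbb P}(\sqrt{\nu/n})$. By (4), the price changes $G(\nu)$ by $O_{\mathbb P}(\sqrt{\nu L/n})$, and a jump changes it by $O(\nu/n)$. These errors are negligible because $\nu=n^{o(1)}$. Thus $\hat\alpha$ and $\hat\eta$ have errors $O_{\mathbb P}(\nu^{-c}\log\nu)=o_{\mathbb P}(L^{-2})$.

Since $\alpha<2$, we have $\sqrt nF(n^{-1/4})\ge n^c$. With probability tending to one, every window defining $\tilde X$ therefore contains an error below $n^{-1/4}$. By (4), $\sup|\tilde X-X|\le Cn^{-1/4}\sqrt L$.

It follows that $\hat\sigma_t^2$ differs by $O(n^{-1/8}L)$ from the untrimmed statistic computed from $X$. A jump affects at most two returns, so the trimming preserves this bound. The untrimmed statistic is uniformly within $O_{\mathbb P}(n^{-c})$ of $\sigma_t^2$. This follows from Hölder continuity, Burkholder's inequality with a high exponent, and a union bound over the $O(n^{1/4})$ starting points. ∎

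## 4. An Adaptive Confidence Band

In the second integral of Lemma 1(i), the empty strip $0<y<\psi$ contributes $\psi^\alpha$. The remainder $(\kappa_\alpha-1)\psi^\alpha$ comes from the density of quotes above the boundary, and it vanishes only for $\alpha=1$. We therefore work with local counts of quotes.

Let $q=\lceil\log L\rceil$, and let $b$ be the integer power of two with $b\le(L^2/n)^{1/(\hat\alpha+2)}<2b$. Put
$$m=\lceil nb^2L^{-3/2}\rceil,\qquad M=\lceil qL^{1/2}\rceil,\qquad y_j=jb/q\quad(j\in\mathbb Z).$$
Block $l$ is the time interval $[lm/n,(l+1)m/n)$. Let $N_{lj}$ count its quotes in the cell $(y_j,y_{j+1}]$. The fitted count at price level $z$ is
$$\hat\lambda_j(z)=m\hat\eta\big((y_{j+1}-z)_+^{\hat\alpha}-(y_j-z)_+^{\hat\alpha}\big)+L^{1/2}q^{-5}.$$

For each block $k$ meeting $\mathcal T$, window $k$ consists of the blocks $|l-k|\le M$. Let $\underline Y_k$ be its smallest quote, and let $\mathcal J_k=\{j:|y_j-\underline Y_k|\le2qb\}$. A level is *admissible* if it lies within $qb$ of $\underline Y_k$. For a path $x=(x_l)_{|l-k|\le M}$ of admissible levels, define
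$$D_k(x)=\sum_{l=k-M}^{k+M-1}\frac{n(x_{l+1}-x_l)^2}{2m\hat\sigma_{km/n}^2}+\sum_{|l-k|\le M}\ \sum_{j\in\mathcal J_k}d\big(N_{lj},\hat\lambda_j(x_l)\big).$$
The path is *accepted* if
$$D_k(x)\le\Big(\frac2{\hat\alpha+2}+\frac1q\Big)L.$$
For $t$ in block $k$, let $\hat B_t$ be the convex hull of the central values $x_k$ of all accepted paths, enlarged by $b/q$ on both sides. If no path is accepted, $\hat B_t$ is empty.

**Theorem 1.** *Under Assumption 1:*

*(a) $\mathbb P(\hat B\text{ covers})\to1$.*

*(b) $\sup_{t\in\mathcal T}|\hat B_t|/b_t\le w_{\max}+o_{\mathbb P}(1)$.*

*(c) For every $t\in\mathcal T$ and $\varepsilon>0$, with probability tending to one,*
$$\hat B_t\subset\big[X_t-(w_{\rm typ}+\varepsilon)b_t,\ X_t+\varepsilon b_t\big].$$

*Proof.* All pathwise bounds below are made on the events in (4) and Lemma 3. There, $b$ takes one of two deterministic values, both of order $b_t$. By a union bound we may treat it as deterministic. Note that $mb^\alpha\asymp L^{1/2}$, and that $q^C=o(L^c)$ for all $c,C>0$.

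**1. Approximation.** A half-window contains no error below $b$ with probability at most $e^{-cqL}$, so we may assume that every half-window contains one. By (4), $X$ varies by at most $CbL^{-1/4}$ on a block and by at most $C\sqrt q\,b$ on a window. Hence the true path $x_l^*=X_{lm/n}$ is admissible, and
$$\mathcal J_k\subset\mathcal J_k^*:=\{j:|y_j-x_k^*|\le3qb\}.$$

Let $\lambda_{lj}=\mathbb E[N_{lj}\mid X]$. If $X$ stays within $CbL^{-1/4}$ of $z$ on block $l$, then
$$\big|\hat\lambda_j(z)-L^{1/2}q^{-5}-\lambda_{lj}\big|\le L^{1/2-c}\qquad\text{for all }y_j\le z+4qb. \tag{6}$$
Indeed, the movement of $X$ contributes $O(mb^\alpha qL^{-(\alpha\wedge1)/4})$. The remainder in (2) contributes $O(m(qb)^{\alpha+\rho})$, and the pilot estimators contribute $O(mb^\alpha q^3/L)$.

**2. Coverage.** Put $\bar\sigma=(1+q^{-2})\sigma_{(k-M)m/n}$, which bounds $\sigma$ on window $k$ for large $n$. Let $\xi_l$ be the integral of $\sigma\,dW$ over block $l$, and set
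$$D_k^*=\sum_{l=k-M}^{k+M-1}\frac{n\xi_l^2}{2m\bar\sigma^2}+\sum_{|l-k|\le M}\sum_{j\in\mathcal J_k^*}d(N_{lj},\lambda_{lj}).$$
The double sum has $O(q^3L^{1/2})$ terms. By (6), $0\le\hat\lambda_j(x_l^*)-\lambda_{lj}\le2L^{1/2}q^{-5}$. Moreover, $d(N,\lambda')\le d(N,\lambda)+\lambda'-\lambda$ for $\lambda'\ge\lambda$. Treating the drift by $(u+v)^2\le(1+q^{-2})u^2+(1+q^2)v^2$, we obtain
$$D_k(x^*)\le(1+Cq^{-2})D_k^*+CLq^{-2}. \tag{7}$$

Given $X$, the quotes are independent. For real numbers $u_{lj}$, the inequality $1+x\le e^x$ gives
$$\mathbb E\big[e^{\sum u_{lj}N_{lj}}\mid X\big]\le\exp\Big(\sum\lambda_{lj}(e^{u_{lj}}-1)\Big).$$
Optimizing Markov's inequality yields, as in Hoeffding (1965),
$$\mathbb P\big((N_{lj})=(r_{lj})\mid X\big)\le\exp\Big(-\sum d(r_{lj},\lambda_{lj})\Big).$$
Let $\vartheta=1-q^{-2}$. Since $d(r,\lambda)\ge r$ for $r\ge e^2\lambda$,
$$\mathbb E\big[e^{\vartheta\sum d(N_{lj},\lambda_{lj})}\mid X\big]\le\prod_{l,j}\sum_{r\ge0}e^{-d(r,\lambda_{lj})/q^2}\le\prod_{l,j}(e^2\lambda_{lj}+2+q^2)\le e^{Cq^4L^{1/2}}.$$
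The same bound holds if we also condition on $\sigma$ and $W$.

Given the past, $\xi_l$ is sub-Gaussian with variance proxy $m\bar\sigma^2/n$. The conditional expectation of $\exp(\vartheta n\xi_l^2/(2m\bar\sigma^2))$ is therefore at most $(1-\vartheta)^{-1/2}=q$. Altogether $\mathbb Ee^{\vartheta D_k^*}\le e^{Cq^4L^{1/2}}$, and for large $n$,
$$\mathbb P\big(D_k^*>(\gamma+\tfrac1{2q})L\big)\le n^{-\gamma}e^{-L/(4q)}.$$
There are $O(n^\gamma L^{3/2})$ windows. By (7), the true path is accepted in all of them with probability tending to one. The enlargement by $b/q$ exceeds the variation of $X$ on a block, which proves (a).

**3. Maximal width.** For $t$ in block $k$, put $\tau=m/(nh_t)$. Then $\tau\asymp L^{-1/2}$ and $M\tau\to\infty$. By (3),
$$m\eta b_t^\alpha=L\tau,\qquad \frac{nb_t^2}{m\sigma_t^2}=\frac L\tau. \tag{8}$$
Fix $s\in(0,1)$ and $w>0$, and write $[y]_w=\min(y_+,w)$. We claim that, uniformly in $t$ and in admissible levels $z,z'$,
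$$\frac1{L\tau}\sum_{j\in\mathcal J_k}g_s\big(\hat\lambda_j(z),\hat\lambda_j(z')\big)\ge H(s)\Big[\frac{z'-z}{b_t}\Big]_w^\alpha-o(1). \tag{9}$$

The left side is non-negative, so it suffices to consider sequences with $(z'-z)/b_t\to\psi\in(0,\infty]$. Rescale prices by $y=(\,\cdot-z)/b_t$. The cells then have height $\delta=b/(qb_t)\to0$ and exhaust $\mathbb R$. The step functions with values $\hat\lambda_j(z)/(L\tau\delta)$ and $\hat\lambda_j(z')/(L\tau\delta)$ converge almost everywhere to $p(y)$ and $p(y-\psi)$, the latter being zero if $\psi=\infty$. Fatou's lemma and Lemma 1(i) give (9).

Now let $s$ be a maximizer in the definition of $c_\alpha$, and let $w>w_{\max}$. Suppose that two accepted paths satisfy $x_k'-x_k\ge wb_t$. We use the inequalities
$$su^2+(1-s)v^2\ge s(1-s)(u-v)^2,$$
$$s\,d(N,u)+(1-s)\,d(N,v)=g_s(u,v)+d(N,u^sv^{1-s})\ge g_s(u,v).$$
With (8) and (9), they allow us to apply Lemma 2(ii) on each half-window, taking
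$$\psi_l=\big[(x'_{k\pm l}-x_{k\pm l})/b_t\big]_w,\qquad A=s(1-s),\qquad B=H(s).$$
The truncation can only decrease the increments. We obtain
$$sD_k(x)+(1-s)D_k(x')\ge\big(2S(c_\alpha,w)-o(1)\big)L.$$
The left side is at most $(\gamma+o(1))L$, contradicting (5). This proves (b).

**4. A typical window.** Consider the window of a deterministic time $t$, which may depend on $n$, and put $z=X_t$. On this window, $X-z=O_{\mathbb P}(b\sqrt{q/L})$ uniformly. By Bernstein's inequality, all its counts with $j\in\mathcal J_k^*$ satisfy $|N_{lj}-\lambda_{lj}|\le L^{1/3}$ with probability tending to one. Then (6) gives
$$|N_{lj}-\hat\lambda_j(z)|\le2L^{1/2}q^{-5}=o(L\tau\delta).$$
The Fatou argument for (9) therefore applies to the counts, with prices centred at the lower of $z$ and $x_l$. For all fixed $w,B>0$, uniformly in $l$ and admissible $x_l$, it yields
$$\frac1{L\tau}\sum_{j\in\mathcal J_k}d\big(N_{lj},\hat\lambda_j(x_l)\big)\ge\kappa_\alpha\Big[\frac{z-x_l}{b_t}\Big]_w^\alpha+B\Big[\frac{x_l-z}{b_t}\Big]_w^\alpha-o(1). \tag{10}$$
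Here $B$ is arbitrary because $d(p(y),p(y-\psi))=\infty$ for $0<y<\psi$.

By Lemma 2(ii), a path with $x_k\le z-wb_t$ has $D_k(x)\ge(2S(\kappa_\alpha,w)-o(1))L$. By (5), it is rejected if $w>w_{\rm typ}$. A path with $x_k\ge z+\varepsilon b_t$ costs at least $(S(B,\varepsilon)-o(1))L$ on either half-window alone. Taking $B$ large shows that it is rejected too. This proves (c). ∎

## 5. Lower Bounds

Neither width can be improved, whatever positive confidence level is required.

**Theorem 2.** *Under Assumptions 1 and 2, let $B$ be any sequence of bands, possibly depending on $\sigma$ and $f$.*

*(a) If $w<w_{\max}$, then $\mathbb P(B\text{ covers and }|B_t|\le wb_t\text{ for all }t\in\mathcal T)\to0$.*

*(b) If $w<w_{\rm typ}$, then $\mathbb E\big[\mathbf 1_{\{B\text{ covers}\}}\operatorname{Leb}\{t\in\mathcal T:|B_t|\le wb_t\}\big]\to0$.*

*Proof.* We shift the latent path while keeping the data fixed, an idea that goes back to Chazan, Zakai and Ziv (1975).

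**1. Reduction to independent intervals.** Let $\psi$ be a spike from Lemma 2(i) with height $w'>w$ and support $[-T,T]$. Put
$$\mathcal E=\tfrac12\int\dot\psi^2,\qquad \mathcal V=\int\psi^\alpha,\qquad \bar h=2T\max_th_t.$$
For an offset $\zeta\in[0,2\bar h)$, let $t_1,\dots,t_K$ be the points of $\zeta+2\bar h\mathbb Z$ in $\mathcal T$. Then $K\asymp1/\bar h=n^{\gamma+o(1)}$. Define
$$I_k=(t_k-\bar h,t_k+\bar h),\qquad \psi_k(t)=b_{t_k}\psi\big((t-t_k)/h_{t_k}\big).$$
All estimates below are uniform in $k$ and $\zeta$.

On $I_k$, write $X$ as its conditional mean given the two endpoint values, plus a Gaussian bridge $U_k$. Let $O_k=(U_k(i/n)+\epsilon_i)_{i/n\in I_k}$. The pairs $(U_k,O_k)$ are independent of each other, and of the price and noise outside $\bigcup_k I_k$. Let $\mathcal G$ be generated by these outside variables and all $O_k$. The data are $\mathcal G$-measurable.

Choose a closed interval $J_k(O_k)$ of length $wb_{t_k}$ with maximal conditional probability of containing $U_k(t_k)$. Set
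$$A_k=\{U_k(t_k)\notin J_k(O_k)\},\qquad \pi_k=\mathbb P(A_k\mid O_k).$$
The $\pi_k$ are independent, and conditional independence of the bridges gives
$$\mathbb P(B\text{ covers}\mid\mathcal G)\le\prod_{k:\,|B_{t_k}|\le wb_{t_k}}(1-\pi_k). \tag{11}$$

Let $P_k$ be the law of $(U_k,O_k)$ and $Q_k$ the law of $(U_k-\psi_k,O_k)$. They have the same second marginal. Since $w'>w$, the interval $J_k$ cannot contain both $U_k(t_k)$ and $U_k(t_k)-\psi_k(t_k)$. Hence
$$Q_k(A_k^c\mid O_k)\le\pi_k. \tag{12}$$

Under both laws, the path is independent of the residuals, that is, of the observations minus the path. Under $Q_k$ these residuals have densities $f_{\psi_k(i/n)}$. Thus $Z_k=dQ_k/dP_k$ exists. The Cameron–Martin formula, Lemma 1(ii) and (3) give, for $s\in(0,1)$,
$$\mathbb E_{P_k}Z_k^{1-s}=n^{-\Phi(s)+o(1)},\qquad \Phi(s)=s(1-s)\mathcal E+H(s)\mathcal V, \tag{13}$$
$$\mathbb E_{Q_k}\log Z_k=(\mathcal E+\kappa_\alpha\mathcal V+o(1))L,\qquad \operatorname{Var}_{Q_k}\log Z_k=O(L). \tag{14}$$

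**2. Maximal width.** Let $s_*\in(0,1)$ maximize $s(1-s)H(s)$. Choose the spike with $w<w'<w_{\max}$ and with coefficients $s_*(1-s_*)$ and $H(s_*)$ in Lemma 2(i). The two summands of $\Phi(s_*)$ both equal $S(c_\alpha,w')$. Therefore
$$\Phi(s_*)<\gamma,\qquad \Phi'(s_*)=S(c_\alpha,w')\,\frac{d}{ds}\log\big(s(1-s)H(s)\big)\Big|_{s=s_*}=0.$$

As in Chernoff (1952), let $\tilde P_k$ have $P_k$-density proportional to $Z_k^{1-s_*}$. By (13), $\tilde{\mathbb E}Z_k^{\pm u}=n^{O(u^2)+o(1)}$ for small fixed $u>0$. Markov's inequality then shows that $\log Z_k/L\to0$ in $\tilde P_k$-probability. By (12),
$$2\,\mathbb E\pi_k\ge P_k(A_k)+Q_k(A_k^c)\ge\mathbb E_{P_k}\min(1,Z_k),$$
and the right side equals
$$\mathbb E_{P_k}\big[Z_k^{1-s_*}\big]\;\tilde{\mathbb E}\min\big(Z_k^{s_*-1},Z_k^{s_*}\big)\ge n^{-\Phi(s_*)-o(1)}.$$
Thus $\sum_k\mathbb E\pi_k\to\infty$. By (11), the probability in (a) is at most $\prod_k(1-\mathbb E\pi_k)\to0$.

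**3. Typical width.** Choose the spike with $w<w'<w_{\rm typ}$ and coefficients $1$ and $\kappa_\alpha$. By (5) we can fix $\beta,\beta'$ with
$$\mathcal E+\kappa_\alpha\mathcal V=2S(\kappa_\alpha,w')<\beta<\beta'<\gamma .$$
By (14), $Q_k(Z_k>n^\beta)\to0$. Hence, uniformly over events $E$,
$$Q_k(E)\le n^\beta P_k(E)+o(1). \tag{15}$$
Put $\vartheta=n^{-\beta'}$. From (12) and (15),
$$\mathbb P(\pi_k\le\vartheta)=Q_k(\pi_k\le\vartheta)\le\vartheta+Q_k(A_k,\ \pi_k\le\vartheta)\le\vartheta+n^\beta\vartheta+o(1)\to0 .$$
Let $R$ count the indices with $|B_{t_k}|\le wb_{t_k}$ and $\pi_k>\vartheta$. By (11),
$$\mathbb E\big[\mathbf 1_{\{B\text{ covers}\}}\#\{k:|B_{t_k}|\le wb_{t_k}\}\big]\le o(K)+\mathbb E\big[R(1-\vartheta)^R\big]\le o(K)+\vartheta^{-1}=o(K).$$
Integration over $\zeta\in[0,2\bar h)$ proves (b). ∎

Applying (a) to a band centred at an estimator, and using Theorem 1, gives the exact error of uniform recovery.

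**Corollary.** *Under Assumptions 1 and 2, every estimator $\check X$ satisfies $\sup_{t\in\mathcal T}|\check X_t-X_t|/b_t\ge w_{\max}/2-o_{\mathbb P}(1)$. The midpoint $\hat X_t$ of $\hat B_t$, defined arbitrarily if $\hat B_t$ is empty, satisfies*
$$\sup_{t\in\mathcal T}\frac{|\hat X_t-X_t|}{b_t}\overset{\mathbb P}{\longrightarrow}\frac12(8c_\alpha)^{-1/(\alpha+2)} .$$

Likewise, the time average of $|\hat B_t|/b_t$ converges in probability to $w_{\rm typ}$. By conditioning, Theorem 2 and the corollary extend to stochastic volatility independent of $W$.

## 6. Jump Detection

Let $\mathbb P_{\theta,\Delta}$ refer to model (1) with $X$ replaced by $X+\Delta\mathbf 1_{[\theta,1]}$. We reject continuity if $\hat B_t$ is empty for some $t\in\mathcal T$.

**Theorem 3.** *(a) Under Assumption 1, the probability of false rejection tends to zero. Let $\theta_n\in\mathcal T$ be deterministic, and let $\Delta_n$ be a function of $(X,\sigma)$ with $|\Delta_n|\ge wb_{\theta_n}$ for some $w>w_{\rm jump}$. Then the power under $\mathbb P_{\theta_n,\Delta_n}$ tends to one.*

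*(b) Under Assumptions 1 and 2, if $0<w<w_{\rm jump}$, every sequence of tests satisfies, for either sign,*
$$\liminf_{n\to\infty}\Big(\mathbb P(\text{reject})+\sup_{\theta\in\mathcal T}\mathbb P_{\theta,\pm wb_\theta}(\text{accept})\Big)\ge1 .$$

*Proof.* (a) The first claim follows from Theorem 1(a).

Let block $k$ contain $\theta_n$, and let $z_-<z_+$ be the two price levels adjacent to the jump. Lemma 3 still applies. With probability tending to one, $|\underline Y_k-z_-|\le 2b$, so the cells in $\mathcal J_k$ lie within $3qb$ of $z_-$. Step 4 of the proof of Theorem 1 gives (10) for $l\ne k$, with $z=z_-$ on one half-window and $z=z_+$ on the other. Arbitrarily large jumps are covered by the case $\psi=\infty$ of the Fatou argument.

The half-window at level $z_-$ forces $x_k\le z_-+\varepsilon b_{\theta_n}$ for every accepted path. By Lemma 2(ii), the other half-window then costs at least $(S(\kappa_\alpha,w-\varepsilon)-o(1))L$. For small $\varepsilon$, this exceeds the acceptance threshold by (5). No path is accepted.

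(b) Use $t_k$, $I_k$ and $\psi_k$ from the proof of Theorem 2, for the spike of height $w$ with coefficients $1$ and $\kappa_\alpha$. Put $\chi_k=\psi_k\mathbf 1_{[t_k,1]}$ for an upward jump and $\chi_k=\psi_k\mathbf 1_{[0,t_k)}$ for a downward jump. In both cases
$$r_k=\pm wb_{t_k}\mathbf 1_{[t_k,1]}-\chi_k$$
is absolutely continuous, and $\dot r_k$ and $\chi_k$ vanish outside $I_k$.

Suppose that we observe the pair $(X,(\epsilon_i))$ under the null hypothesis, and $(X+r_k,(\epsilon_i+\chi_k(i/n)))$ under the $k$-th alternative. Adding the two components returns the quotes, so this experiment is more informative. Its likelihood ratios $Z_k$ are independent under the null and have mean one.

Only half of the spike is used. As in (14), $\log Z_k/L\to S(\kappa_\alpha,w)<\gamma$ in probability under the $k$-th alternative, uniformly in $k$. We conclude by the truncated second moment method, see Ingster and Suslina (2003).

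Fix $\beta$ with $S(\kappa_\alpha,w)<\beta<\gamma$. Under the null, $K^{-1}\sum_kZ_k\mathbf 1_{\{Z_k\le n^\beta\}}$ has mean $1-o(1)$ and variance at most $n^\beta/K\to0$. The discarded part is non-negative with mean $o(1)$. Thus $K^{-1}\sum_kZ_k\to1$ in $L^1$. The total variation distance between the null and the uniform mixture of alternatives tends to zero, which proves (b). ∎

## 7. Combining Ask and Bid Quotes

Suppose that we also observe bid quotes $Y_i'=X_{i/n}-\epsilon_i'$, where $(\epsilon_i')$ is an independent copy of the noise. Put
$$\tilde c_\alpha=\max_{0\le s\le1}s(1-s)\big(H(s)+H(1-s)\big),\qquad \tilde b=\Big(\frac{\log n}n\Big)^{1/(\alpha+2)} .$$
The scale $\tilde b$ is smaller than $b_t$ by a factor of order $(\log n)^{1/(\alpha+2)}$.

**Theorem 4.** *With both sides observed, upper bounds under Assumption 1 and lower bounds under Assumptions 1 and 2 hold as follows.*

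*(a) There is a data-driven band satisfying Theorem 1(a) and (b) with $w_{\max}$ replaced by $(8\tilde c_\alpha)^{-1/(\alpha+2)}$. Theorem 2(a) holds with the same constant.*

*(b) This band can be chosen to have width $O_{\mathbb P}(\tilde b)$ at each fixed time. Its emptiness test detects jumps at deterministic times $\theta_n\in\mathcal T$ whenever $|\Delta_n|/\tilde b\to\infty$.*

*(c) If $0<u_n=o(\tilde b)$, then Theorems 2(b) and 3(b) hold with $u_n$ in place of $wb_t$ and $wb_\theta$.*

*Proof.* (a) Add to $D_k$ the corresponding double sum for the bid counts, with fitted values
$$m\hat\eta\big((z-y_j)_+^{\hat\alpha}-(z-y_{j+1})_+^{\hat\alpha}\big)+L^{1/2}q^{-5}.$$
In the coverage proof this only doubles the number of cells. Reflection exchanges the upper and the lower path, so the bid cells satisfy (9) with $H(1-s)$. Step 3 then applies with $H(s)+H(1-s)$.

In the lower bound, include the bids in $O_k$, and let $Z_k$ be the density of the absolutely continuous part of $Q_k$. Lemma 1(ii) gives (13) with $H(s)+H(1-s)$. Step 2 of that proof uses only (11)–(13), so it applies unchanged.

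(b) Let $\omega_i(t)=2\hat\sigma_t\sqrt{(|t-i/n|+1/n)L}$. Intersect the band from (a) with
$$\Big[\max_i\big(Y_i'-\omega_i(t)\big),\ \min_i\big(Y_i+\omega_i(t)\big)\Big],$$
where $i$ ranges over $|i/n-t|\le n^{-1/2}$. By (4), coverage is preserved.

Put $\tilde h=\tilde b^2/L=1/(n\tilde b^\alpha)$. On an interval of length $\tilde h$ on either side of a deterministic time $t$, the smallest ask error, the smallest bid error and all $\omega_i(t)$ are $O_{\mathbb P}(\tilde b)$. Hence the upper endpoint is at most $\min(X_{t-},X_t)+O_{\mathbb P}(\tilde b)$, and the lower endpoint is at least $\max(X_{t-},X_t)-O_{\mathbb P}(\tilde b)$, where $X$ includes a possible jump at $t$. Both claims follow.

(c) In the proofs of Theorems 2(b) and 3(b), replace $\psi_k$ by a triangular spike of half-width $\tilde h$, with height $2u_n$ and $u_n$, respectively. By Lemma 1(ii) with $s=1/2$, the shifted and unshifted residual vectors have squared Hellinger distance $O(n\tilde hu_n^\alpha)\to0$. At a total variation cost of $o(1)$, we may therefore leave the residuals unshifted.

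The remaining Gaussian shift has squared Cameron–Martin norm $O(u_n^2/\tilde h)=o(L)$. Under the shifted law, its likelihood ratio is at most $n^\beta$ with probability tending to one, for every $\beta>0$. This gives (15) and the truncation bound in Theorem 3(b). The rest of both proofs is unchanged. ∎

## 8. Conclusion

For every $\alpha\in(0,2)$, the tail of the noise and the spot volatility determine the best uniform accuracy for the efficient price, the typical width of a simultaneous band, and the smallest detectable jump. Estimating these quantities nonparametrically costs nothing to first order. A second side of the book improves the last two rates by a power of $\log n$, and improves uniform recovery by a constant factor.

The results are asymptotic. The slowly growing resolution $q$ was chosen for the proofs, and we have not studied finite-sample calibration. Exact asymptotics at the scale $\tilde b$ in Theorem 4 also remain to be found.
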